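# Metric Quadrotor Localization from Three Feature Tracks on Generic Flights, without an IMU

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a generic quadrotor flight is determined in meters, and relative to the direction of gravity, by the exact image tracks of three unknown, static, non-collinear landmarks. No inertial measurement unit (IMU) and no record of the control signals is used. The camera mounting is unknown, and the lens and the drag law are unknown members of a finite-dimensional semialgebraic family. We assume still air, a known clock and a known magnitude of gravity. The result holds on every time window, however short, and in this form it fails for two landmarks. We also consider the drag-free model with poses from a non-metric simultaneous localization and mapping (SLAM) system. There, an explicit class of maneuvers always determines the scale, with an error bound linear in the pose noise.

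## 1. INTRODUCTION

A small unmanned aerial vehicle (UAV) with a single camera is an inexpensive platform for indoor inspection. Greiff, Persson, Sun, Åström and Robertsson [1] build such a system for supermarket inventorying, combining a tracking controller on $\mathrm{SU}(2)\times\mathbb R^3$ with monocular SLAM. Images fix the trajectory only up to a similarity, whereas the controller needs meters and a vertical. Their system therefore stays in a *non-metric phase* until IMU data supply the missing information. However, the SLAM system treats the camera as a freely moving body, while the controller is built on the fact that the thrust acts along one body axis. This raises a question: does the model used for control already make the video metric, and if so, how much of the video is needed?

We show that three feature tracks suffice on generic flights. Scale is usually obtained from inertial or altitude measurements [2, 3], even when a vehicle model is included [4]. For a freely moving camera, Martinelli [5] has recently shown that three features leave ambiguities beyond scale, and has studied which velocity components must then be measured.

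The use of mechanics in place of a sensor is not new. It yields scale for wheeled vehicles [6], attitude from optic flow without accelerometers [7], and scale and gravity for a camera on a spring with a learned force law [8]. Quadrotor dynamics also serve as a prior for reconstruction from ground cameras [9]. Closest to our setting, Zhang, Ning and Zhao [10] use the thrust constraint to find the size of an observed multirotor. They assume a calibrated camera with known metric pose, and a detector that returns the attitude and proportions of the target. Here, no pose, shape or calibration is given. To our knowledge, identifiability has not previously been established in this setting.

### 1.1 Contributions

- We prove that exact tracks of three non-collinear landmarks determine a generic flight in still air, along with the landmarks and the camera mounting, up to the choice of origin and of two heading conventions (Proposition 1). The uniqueness is global over a finite-dimensional family of lenses and drag laws.
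- We show that two landmarks leave the scale undetermined on short windows, even with a known camera and drag law (Proposition 2).
- For drag-free flights with non-metric SLAM poses, we prove that one planar rest-to-rest leg and a hover at a second heading always suffice. When the hover times are known, a least-squares estimator has error linear in the noise (Proposition 3).

### 1.2 Notation

The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $S(a)b=a\times b$. We write $a\parallel b$ if $a\times b=0$. Dots denote time derivatives, while primes mark a competing reconstruction. Smooth means $C^\infty$. A *residual* set contains a countable intersection of open dense sets.

### 1.3 Structure

Section 2 defines the model. Section 3 states the main result and discusses its assumptions. Section 4 treats non-metric SLAM poses, Section 5 gives ambiguous flights, and Section 6 concludes. The main proof is in the Appendix.

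## 2. PRELIMINARIES

A *pose* is a pair $(p,R)\in\mathbb R^3\times\mathrm{SO}(3)$, where $p$ is the center of mass and $b=Re_3$ is the thrust axis. We consider the dynamics

$$
\dot p=v,\qquad \dot v=R\big(ue_3+D_\kappa(R^\top v)\big)-ge_3,\qquad \dot R=RS(\omega),\qquad \dot\omega=\alpha. \tag{1}
$$

Here $u>0$ is the specific force along $b$, and the smooth map $D_\kappa:\mathbb R^3\to e_3^\perp$ is the lateral drag. The signals $u$ and $\alpha$ are unknown. Every $\alpha$ is produced by some torque, so the mass and inertia play no role. The model in [1] is the case $D_\kappa=0$, $u=f/m$.

The camera center is at $o=p+Rl$, with an unknown lever arm $l\in\mathbb R^3$. A *lens* $L_\kappa$ is a smooth orientation-preserving diffeomorphism from an open subset of the unit sphere onto an open subset of $\mathbb R^2$. It maps body-frame bearings to pixels, and thus includes the mounting rotation. The unknown parameter $\kappa$ ranges over a set $\mathcal K$.

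**Definition 1 (Scenes and flights).** A *scene* is $\theta=(x_1,x_2,x_3,l,\kappa)\in\Theta=\mathbb R^{12}\times\mathcal K$, where the $x_i$ are static landmarks. Let

$$
\xi_i=R^\top(x_i-p),\qquad \beta_i=\frac{\xi_i-l}{\|\xi_i-l\|},\qquad h_\theta(p,R)=\big(L_\kappa(\beta_i)\big)_{i=1}^3\in\mathbb R^6, \tag{2}
$$

and let $\mathcal V_\theta$ be the open set of poses on which $h_\theta$ is defined. A *flight* is a $C^2$ curve in $\mathcal V_\theta$ that satisfies (1) with $u>0$. Its *tracks* are $t\mapsto h_\theta(p(t),R(t))$.

**Definition 2 (Jets).** The *jet* of a flight at an instant is $j=(p,R,v,\omega,\alpha,u)$, identified through (1) with the pose and its first two derivatives. The jets form a 16-dimensional manifold $\mathcal J_\theta$. We write $H_\theta(j)\in\mathbb R^{18}$ for the corresponding pixels and their first two time derivatives.

**Definition 3 (Congruence).** Two pairs $(\theta,j)$ and $(\theta',j')$ are *congruent* if there are $c\in\mathbb R^3$ and rotations $Q,U$ about $e_3$ such that

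$$
x_i'=Qx_i+c,\qquad l'=Ul,\qquad j'=(Qp+c,\;QRU^\top,\;Qv,\;U\omega,\;U\alpha,\;u), \tag{3}
$$

and, for all $\beta$ near $\beta_1,\beta_2,\beta_3$ and all $\nu$ near $R^\top v$,

$$
L_{\kappa'}(U\beta)=L_\kappa(\beta),\qquad D_{\kappa'}(U\nu)=UD_\kappa(\nu). \tag{4}
$$

**Remark 1.** The pair $(Q,c)$ is a choice of origin and of north. The rotation $U$ is a choice of which lateral body direction is called forward. These are conventions, which no image can reveal.

A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. We use the following facts [11, Chapters 2 and 9].

- **(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. This covers projections, closures and graphs of derivatives.
- **(S2)** Projection and closure do not increase dimension. A semialgebraic subset of a semialgebraic $n$-manifold has empty interior exactly when its dimension is less than $n$. It is then nowhere dense and has measure zero.
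- **(S3)** A semialgebraic family of sets of dimension at most $k$, over a base of dimension $r$, has total dimension at most $r+k$.

We represent a pose variation $(\delta p,\delta R)=(\delta p,S(w)R)$ by the *twist* $V(x)=\delta p+w\times(x-p)$. Then $\delta\xi_i=-R^\top V(x_i)$, so pixel $i$ is stationary exactly when $V(x_i)\parallel x_i-o$. The next lemma is a form of the classical nondegeneracy condition for three-point pose estimation [12].

**Lemma 1.** *Let $x_1,x_2,x_3$ be non-collinear and $n_1,n_2,n_3\in\mathbb R^3$. Put $a_{ik}=n_i\cdot(x_i-x_k)$ and*

$$
\Delta=a_{12}a_{23}a_{31}+a_{21}a_{32}a_{13}.
$$

*If $\Delta\ne0$, then the only twist with $V(x_i)\in\mathbb Rn_i$ for all $i$ is zero. In particular, $h_\theta$ is a local diffeomorphism on a dense open subset of $\mathcal V_\theta$.*

*Proof.* Write $V(x_i)=t_in_i$. The identities $(V(x_i)-V(x_k))\cdot(x_i-x_k)=0$ read $a_{ik}t_i+a_{ki}t_k=0$. These three equations have determinant $\Delta$. Thus $V$ vanishes at three non-collinear points, and so $V=0$.

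For the last claim, take $n_i=x_i-o$. Then $\Delta$ is a polynomial in $o$. It is nonzero at the circumcenter of the landmarks, where $a_{ik}=\|x_i-x_k\|^2/2$. ∎

## 3. THE THREE-FEATURE PROBLEM

### 3.1 Estimation Problem

**Problem 1.** Given only the tracks of a flight on a time interval, determine the scene and the flight up to the conventions in Remark 1.

### 3.2 Geometric Intuition

By Lemma 1, the six pixel coordinates are local coordinates for the pose. Any slightly wrong triangle, seen through a slightly wrong camera, therefore reproduces a short piece of the tracks exactly. The images alone give no local test of a scene.

A flight, however, has four inputs and six degrees of freedom, so it obeys two equations at each instant. A competing scene $\theta'$ distorts the poses by a local map $\Phi=h_{\theta'}^{-1}\circ h_\theta$, and the distorted curve must obey these equations too. We will show that if $\Phi$ preserves them on an open set of jets, it is locally a change of conventions.

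### 3.3 Identifiability from Three Tracks

Fix a true scene $\theta$ and $T>0$. Let $\mathcal F$ be the set of its smooth flights on $[0,T]$, with the $C^\infty$ topology. This is an open subset of a closed subset of a complete metric space, so residual subsets of $\mathcal F$ are dense.

**Proposition 1 (Three tracks suffice).** *Assume that:*

- **(A1)** *the set $\mathcal K$ and the graphs of $(\kappa,\beta)\mapsto L_\kappa(\beta)$ and $(\kappa,\nu)\mapsto D_\kappa(\nu)$ are semialgebraic;*
- **(A2)** *all flights obey (1), with the same $g>0$ and the same clock;*
- **(A3)** *the three true landmarks are not collinear.*

*Let $N=13+\dim\mathcal K$. There is a closed semialgebraic set $\mathcal Z\subset\mathcal J_\theta^N$ of measure zero such that the following hold.*

**(a)** *Let $(j_1,\dots,j_N)\notin\mathcal Z$. If any $\theta'\in\Theta$ and $j'_n\in\mathcal J_{\theta'}$ satisfy $H_{\theta'}(j_n')=H_\theta(j_n)$ for all $n$, then $(\theta',j_n')$ is congruent to $(\theta,j_n)$ for at least one $n$. In particular, the landmarks are determined in meters and relative to the vertical.*

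**(b)** *For any $N$ distinct instants, the flights whose jets at these instants avoid $\mathcal Z$ form an open dense subset of $\mathcal F$.*

**(c)** *Every flight in a residual subset of $\mathcal F$ has the following property. If a flight $(p',R')$ in any scene $\theta'$ has the same tracks on an interval $I$ of positive length, then there are a constant $c$ and constant rotations $Q,U$ about $e_3$ with*

$$
p'=Qp+c,\quad R'=QRU^\top\ \text{ on } I,\qquad x_i'=Qx_i+c,\qquad l'=Ul.
$$

*Moreover, (4) holds on nonempty open sets.*

*Proof.* We outline the argument here and give it in full in the Appendix. Suppose that $\Phi$ maps an open set of jets to jets. Since torques do not accelerate the center of mass, the new position depends only on the old position. At a fixed position, rotations about the lines to the landmarks define three foliations of $\mathrm{SO}(3)$ that $\Phi$ must respect. Their Lie brackets force $\Phi$ to act on attitudes by left and right multiplication. The thrust direction then makes $\Phi$ a similarity, and gravity fixes its scale and tilt.

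Each competing scene can therefore give a wrong explanation only for jets in a set of positive codimension. Counting dimensions excludes all competitors at once. ∎

**Remark 2.** An uncalibrated pinhole camera with arbitrary mounting has

$$
L(\beta)=\frac{\big((M\beta)_1,(M\beta)_2\big)}{(M\beta)_3}\quad\text{on }(M\beta)_3>0,\qquad \det M=1.
$$

Without drag, $N=21$. With the rotor drag $D(\nu)=-k(\nu_1,\nu_2,0)^\top$ and unknown $k$, $N=22$. In these cases (4) gives $M'U=M$ and $k'=k$, so the camera and the drag are fully calibrated. Polynomial lens distortion of bounded degree is also covered, on semialgebraic domains where it is an orientation-preserving diffeomorphism.

**Remark 3.** A continuous path in $\mathrm{SO}(3)$ lifts to $\mathrm{SU}(2)$ uniquely up to one constant sign. Part (c) thus determines the full state $(p,v,X,\omega)$ used by the controller in [1], up to this sign and the conventions in Remark 1.

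### 3.4 Comments on the Assumptions

**Assumption (A1).** The family may be large, and no initial guess is needed. Its finite dimension is used only to pass from one competing scene to all of them.

**Assumption (A2).** The unit of length comes from $g$ and the clock. Still air is a real restriction. With the linear drag of Remark 2, a constant wind acts, modulo $b$, exactly as a change of the gravity vector.

**Assumption (A3).** The number three cannot be lowered in part (c). Given two distinct landmarks, call a pose *transversal* if the points $x_1,x_2,p$ are non-collinear and have $\Delta\neq0$ in Lemma 1 with directions $x_1-o,\ x_2-o,\ b$.

**Proposition 2 (Two tracks do not suffice).** *The transversal poses form an open dense set. Suppose that a smooth flight is transversal on a compact interval. Then, for every $(x_1',x_2')$ sufficiently close to $(x_1,x_2)$, there is a flight on that interval with the same two tracks and the same $l$ and $\kappa$.*

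*Proof.* The function $\Delta$ is analytic on the connected pose space, so density follows if it is nonzero somewhere. Choose orthonormal $b,w$, neither orthogonal to $x_1-x_2$. Fix $R$ with $Re_3=b$, and let $p=x_1+rw$. Then

$$
a_{31}=0,\quad a_{32}=b\cdot(x_1-x_2),\quad a_{21}=r\,w\cdot(x_1-x_2)+O(1),\quad a_{13}=r^2+O(r).
$$

Hence $\Delta\ne0$ for large $r$.

Let $z(t)\in\mathbb R^4$ be the two tracks. Consider six equations: the second derivative of the two pixels equals $\ddot z$, and the two lateral components of the force balance in (1) hold. They are affine in the pose acceleration. The kernel of their linear part consists of the twists with $V(x_i)\parallel x_i-o$ for $i=1,2$ and $V(p)\parallel b$. By Lemma 1, it is trivial at transversal poses.

The equations therefore form a smooth second-order differential equation with parameters $(x_1,x_2)$, which the given flight solves. The two-pixel map is a submersion at these poses. For nearby landmarks, we can thus choose a nearby initial pose and velocity that reproduce the initial $z$ and $\dot z$. By continuous dependence, the solution exists on the whole interval, keeps the landmarks visible and has $u'>0$. Its tracks equal $z$. ∎

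An open dense set of flights starts at a transversal pose. For each of them, two tracks leave even the distance $\|x_1-x_2\|$ undetermined on an initial window.

## 4. THE NON-METRIC SLAM PROBLEM

Proposition 1 does not certify a particular flight. When a SLAM system already supplies poses up to a similarity, genericity can be replaced by a simple maneuver. In this section $D_\kappa=0$ and flights are defined on $[0,T]$.

### 4.1 Explanations of a Pose Sequence

In the non-metric phase, the available camera position and attitude are

$$
y=s^{-1}Q_0(p+Rl)+y_0,\qquad C=Q_0RR_c,
$$

with unknown $s>0$, $l,y_0\in\mathbb R^3$ and $Q_0,R_c\in\mathrm{SO}(3)$. By (1),

$$
\ddot y-\ddot C\lambda+\gamma=\rho\,Ca, \tag{5}
$$

where $\gamma=(g/s)Q_0e_3$, $\lambda=R_c^\top l/s$, $a=R_c^\top e_3$ and $\rho=u/s$.

An *explanation* is a constant triple $(\gamma,\lambda,a)$, with $\gamma\ne0$ and $\|a\|=1$, that satisfies (5) for some positive function $\rho$. It gives the scale $g/\|\gamma\|$, the vertical, the lever arm and the thrust axis.

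### 4.2 A Maneuver that Always Suffices

The UAV *hovers* at an instant if $v=\dot v=\omega=\dot\omega=0$ there, which implies $Re_3=e_3$. The following conditions idealize scanning one shelf and turning to face another.

- **(B1)** The UAV hovers at $t_1$ and at $t_3$, with $R(t_3)\ne R(t_1)$.
- **(B2)** On an interval $[t_1,t_2]$, we have $R(t)=R(t_1)\exp(\vartheta(t)S(n))$ for a unit vector $n\perp e_3$ and a continuous $\vartheta\not\equiv0$ with $\vartheta(t_1)=0$. Moreover, $v(t_2)=0$.

The rest of the flight is arbitrary.

**Lemma 2.** *Under (B1) and (B2), if constant vectors $\delta,\zeta$ satisfy $a\times C^\top(\delta-\ddot C\zeta)=0$ on $[0,T]$, then $\delta=\zeta=0$.*

*Proof.* After rotating $\delta$ and $\zeta$, we may take $C=R$ and $a=e_3$. Evaluating at $t_1$ gives $\delta=ke_3$ for some $k$. Let $m=n\times e_3$. On $[t_1,t_2]$, the component of $R^\top(\delta-\ddot R\zeta)$ along $m$ vanishes, which reads

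$$
\zeta_3\ddot\vartheta-(\zeta\cdot m)\dot\vartheta^2+k\sin\vartheta=0. \tag{6}
$$

If $\zeta_3\ne0$, then $\vartheta(t_1)=\dot\vartheta(t_1)=0$ and uniqueness for (6) give $\vartheta\equiv0$. Hence $\zeta_3=0$.

The velocity along $R(t_1)m$ has derivative $u\sin\vartheta$ and vanishes at both ends of the leg. Multiplying (6) by $u$ and integrating gives $(\zeta\cdot m)\int_{t_1}^{t_2}u\dot\vartheta^2dt=0$. Thus $\zeta\cdot m=0$, and (6) gives $k=0$.

On all of $[0,T]$, the vector $w=R\zeta$ now has constant norm and satisfies $w\perp b$ and $\ddot w\parallel b$. Hence $\|\dot w\|^2=-w\cdot\ddot w=0$, so $R(t_1)\zeta=R(t_3)\zeta$. These are different rotations about $e_3$, and $\zeta\perp e_3$, so $\zeta=0$. ∎

Now let $y$ and $C$ be sampled at spacing at most $T_s$, including at $0$ and $T$, with entrywise errors at most $\varepsilon$. Suppose that $t_1$, $t_3$ and an entrywise bound $B$ on $\ddot y$ and $\ddot C$ are known. We use the modulating-function method [13], in three steps.

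1. Choose any $C^2$ curves $\hat y(t)\in\mathbb R^3$ and $\hat C(t)\in\mathbb R^{3\times3}$ that obey the bound $B$ and pass within $\varepsilon$ of the samples. This is a feasible convex problem.
2. Let $\hat a$ be a unit vector minimizing $\|(\hat C(t_3)-\hat C(t_1))\hat a\|$.
3. With $\chi_k(t)=t^{k+2}(T-t)^2$, let $(\hat\gamma,\hat\lambda)$ minimize
$$
\sum_{k=0}^K\Big\|\hat a\times\int_0^T\chi_k\,\hat C^\top\big(\ddot{\hat y}-\ddot{\hat C}\lambda+\gamma\big)\,dt\Big\|^2, \tag{7}
$$
and choose the sign of $\hat a$ so that $\hat\gamma\cdot\hat C(t_1)\hat a\ge0$.

**Proposition 3.** *Every drag-free flight satisfying (B1) and (B2) has exactly one explanation. For each sufficiently large $K$, there are $c_0,c_1>0$, depending on $(y,C)$, $B$ and $K$, such that*

$$
\|\hat\gamma-\gamma\|+\|\hat\lambda-\lambda\|+\|\hat a-a\|\le c_1(\varepsilon+T_s^2)\qquad\text{whenever }\varepsilon+T_s^2\le c_0.
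$$

*Proof.* Let $(\gamma',\lambda',a')$ be an explanation. At both hovers, (5) gives $Ca'=\gamma'/\|\gamma'\|$. The kernel of $C(t_3)-C(t_1)$ is $\mathbb Ra$, so $a'=\pm a$. Subtracting the two instances of (5) and applying Lemma 2 gives $\gamma'=\gamma$ and $\lambda'=\lambda$. Positivity of $\rho$ and $\rho'$ gives $a'=a$.

For the error bound, let $\eta=2\varepsilon+BT_s^2/4$. The error formula for linear interpolation bounds the entries of $\hat y-y$ and $\hat C-C$ by $\eta$ on $[0,T]$. Since the kernel above is one-dimensional, $\hat a=\pm a+O(\eta)$.

With exact data, the true $(\gamma,\lambda)$ makes (7) vanish. The kernels of the corresponding least-squares matrices decrease with $K$. By the Weierstrass theorem and Lemma 2, their intersection is zero. The matrix therefore has full column rank for large $K$.

For $Y=y$ or $Y=C$, two integrations by parts give

$$
\int_0^T\chi_k\big(\hat C^\top\ddot{\hat Y}-C^\top\ddot Y\big)dt=\int_0^T\chi_k(\hat C-C)^\top\ddot{\hat Y}dt+\int_0^T\frac{d^2(\chi_kC^\top)}{dt^2}(\hat Y-Y)\,dt=O(\eta).
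$$

The sign of $\hat a$ does not affect (7). Thus a full-rank least-squares problem has been perturbed by $O(\eta)$, and its solution changes by $O(\eta)$. For small $\eta$, the sign rule selects $+a$. ∎

Although (5) contains second derivatives of the data, no power of $\varepsilon$ is lost.

## 5. EXAMPLES OF AMBIGUOUS FLIGHTS

Some restriction on the flight is necessary, however many landmarks are seen. Take $D_\kappa=0$, and suppose that the thrust axis moves as a spherical pendulum. That is,

$$
\Lambda\ddot b-ge_3\parallel b
$$

for a constant length $\Lambda$. For $s>0$, define

$$
p'=sp+(s-1)\Lambda b,\qquad R'=R,\qquad l'=sl-(s-1)\Lambda e_3,\qquad x_i'=sx_i.
$$

The camera center is $o'=so$, so every pixel is unchanged. Moreover,

$$
\ddot p'+ge_3=su\,b+(s-1)(\Lambda\ddot b-ge_3).
$$

On a compact interval, this is a positive multiple of $b$ for all $s$ near one. The scale is therefore undetermined.

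The case $\Lambda=0$ covers flights with a vertical thrust axis. Another example is the reference simulated in [1], where $p=(3\sin t,3\cos t,0)^\top$ and $g=10$. It has $\Lambda=u=\sqrt{109}$ and $\Lambda\ddot b-ge_3=-\Lambda b$, so $u'=u$ for every $s>0$. On this circle, any error in scale can be absorbed by the unknown lever arm.

## 6. CONCLUSIONS

The underactuation of a quadrotor carries the metric information that monocular SLAM lacks. Under (A1)–(A3), three exact feature tracks determine a generic flight on every time window, without inertial data, control signals or calibration. Two tracks do not. With non-metric SLAM poses and no drag, a planar leg and a change of heading always suffice, with a linear error bound.

These results concern identifiability. We have not given a noise bound or a real-time observer for the three-track problem, and closing the loop around such an observer is a natural next step.

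## REFERENCES

[1] M. Greiff, P. Persson, Z. Sun, K. Åström, and A. Robertsson, "Quadrotor control on SU(2)×R³ with SLAM integration," arXiv:2110.01099, 2021.

[2] A. Martinelli, "Closed-form solution of visual-inertial structure from motion," *International Journal of Computer Vision*, vol. 106, 2014.

[3] J. Engel, J. Sturm, and D. Cremers, "Scale-aware navigation of a low-cost quadrocopter with a monocular camera," *Robotics and Autonomous Systems*, vol. 62, 2014.

[4] D. Abeywardena, Z. Wang, G. Dissanayake, S. L. Waslander, and S. Kodagoda, "Model-aided state estimation for quadrotor micro air vehicles amidst wind disturbances," in *IEEE/RSJ IROS*, 2014.

[5] A. Martinelli, "Structural foundations of nonlinear systems with unknown inputs: The UID-induced normal form and minimal-sensing structure-from-motion," arXiv:2610.05939, 2026.

[6] D. Scaramuzza, F. Fraundorfer, M. Pollefeys, and R. Siegwart, "Absolute scale in structure from motion from a single vehicle mounted camera by exploiting nonholonomic constraints," in *IEEE ICCV*, 2009.

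[7] G. C. H. E. de Croon et al., "Accommodating unobservability to control flight attitude with optic flow," *Nature*, vol. 610, 2022.

[8] J. Liu, M. Li, W. Xu, L. Li, J. Yang, and L. Kneip, "Metric, inertially aligned monocular state estimation via kinetodynamic priors," arXiv:2511.20496, 2025.

[9] A. Rozantsev, S. N. Sinha, D. Dey, and P. Fua, "Flight dynamics-based recovery of a UAV trajectory using ground cameras," arXiv:1612.00192, 2016.

[10] Y. Zhang, Z. Ning, and S. Zhao, "Observability-enhanced target motion estimation via bearing-box: Theory and MAV applications," arXiv:2601.06887, 2026.

[11] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[12] R. M. Haralick, C.-N. Lee, K. Ottenberg, and M. Nölle, "Review and analysis of solutions of the three point perspective pose estimation problem," *International Journal of Computer Vision*, vol. 13, 1994.

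[13] M. Shinbrot, "On the analysis of linear and nonlinear systems," *Transactions of the ASME*, vol. 79, 1957.

[14] E. D. Sontag, "For differential equations with r parameters, 2r+1 experiments are enough for identification," *Journal of Nonlinear Science*, vol. 12, 2002.

[15] M. Faessler, A. Franchi, and D. Scaramuzza, "Differential flatness of quadrotor dynamics subject to rotor drag for accurate tracking of high-speed trajectories," *IEEE Robotics and Automation Letters*, vol. 3, 2018.

## APPENDIX

The core of the proof is the following rigidity statement.

**Lemma 3.** *Let $\theta$ satisfy (A3), and let $\theta'$ be any scene. Let $\Phi$ be a smooth diffeomorphism between open subsets of $\mathcal V_\theta$ and $\mathcal V_{\theta'}$, with $h_{\theta'}\circ\Phi=h_\theta$. Suppose that $\Phi$, acting by the chain rule, maps a nonempty open set $\mathcal O\subset\mathcal J_\theta$ into $\mathcal J_{\theta'}$. Then some jet in $\mathcal O$ is congruent to its image.*

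### Proof of Lemma 3

Write $\Phi=(P,R')$ and $b'=R'e_3$. We take $\mathcal O$ to be a product of connected open sets in the variables $p,R,v,\omega,\alpha,u$, and shrink it when needed.

**Step 1: The new position does not depend on the attitude.** Use local coordinates $\phi$ on $\mathrm{SO}(3)$, with partial derivatives $\partial_i$. Fix $(p,R,v,\omega)$ and vary $(\alpha,u)$. The image pose and velocity do not change, so by (1) the acceleration $\ddot P$ can change only along $b'$. That change is

$$
\sum_i\partial_iP\,\delta\ddot\phi_i+(\partial_pP)\,b\,\delta u .
$$

Hence there are smooth functions $\mu_i$ with

$$
\partial_iP=\mu_ib',\qquad (\partial_pP)\,b\parallel b'. \tag{8}
$$

The component of $\partial_k\partial_iP=\partial_i\partial_kP$ orthogonal to $b'$ gives $\mu_i\partial_kb'=\mu_k\partial_ib'$.

Suppose that $\mu\neq0$ at some pose. For every coordinate direction $w\perp\mu$, we then have $\partial_wP=0$ and $\partial_wb'=0$. So $d\Phi$ maps a plane into the line of rotations about $b'$, contradicting its injectivity.

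Thus $P=P(p)$. Since $d\Phi$ is block triangular, $A(p)=\partial_pP$ is invertible, and $R\mapsto R'$ is a local diffeomorphism for each $p$.

**Step 2: Attitudes transform by left and right multiplication.** Put $d_i=x_i-p$ and $d_i'=x_i'-P(p)$. By (A3), we may shrink $\mathcal O$ so that the $d_i$ form a basis and all $d_i'$ are nonzero.

Fix $p$, and let $F$ be the map $R\mapsto R'$. The vector fields $Y_w(R)=S(w)R$ satisfy $[Y_w,Y_z]=-Y_{w\times z}$.

Along the flow of $Y_{d_i}$, the vector $\xi_i=R^\top d_i$ is constant, and so is pixel $i$. Therefore $\xi_i'=R'^\top d_i'$ stays on a fixed ray from $l'$. It also stays on the sphere of radius $\|d_i'\|$ about the origin. A ray meets a sphere in at most two points, so $\xi_i'$ is constant by continuity. Consequently,

$$
F_*Y_{d_i}=f_i\,Y_{d_i'},\qquad i=1,2,3, \tag{9}
$$

for smooth functions $f_i$. Since $F$ is a local diffeomorphism, the $f_i$ are nowhere zero and the $d_i'$ form a basis.

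The coefficient of $d_3$ in $d_1\times d_2$ is

$$
k_3=\frac{\|d_1\times d_2\|^2}{\det(d_1,d_2,d_3)}\neq0 .
$$

Define $k_1,k_2$ cyclically, and define the $k_i'$ in the same way from the $d_i'$. Push-forward preserves brackets. Comparing the coefficients of $Y_{d_3'}$ in $F_*[Y_{d_1},Y_{d_2}]=[f_1Y_{d_1'},f_2Y_{d_2'}]$, and permuting cyclically, gives

$$
k_3f_3=k_3'f_1f_2,\qquad k_1f_1=k_1'f_2f_3,\qquad k_2f_2=k_2'f_3f_1 .
$$

Hence $f_1^2=k_2k_3/(k_2'k_3')$, and similarly for $f_2$ and $f_3$. By continuity, the $f_i$ do not depend on $R$.

Define an invertible linear map $Q$ by $Qd_i=f_id_i'$. By (9), $F_*Y_w=Y_{Qw}$ for all $w$. Thus $Q(w\times z)=Qw\times Qz$, which implies $Q\in\mathrm{SO}(3)$. The matrix $U=R'^\top QR$ has zero derivative along every $Y_w$. Letting $p$ vary again, we obtain smooth rotations $Q(p)$ and $U(p)$ with

$$
R'=Q(p)\,R\,U(p)^\top,\qquad Q(p)\,d_i\parallel d_i'. \tag{10}
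$$

**Step 3: Positions transform by a similarity.** By (8) and (10),

$$
ARe_3\parallel QRU^\top e_3 .
$$

The left side is unchanged when $R$ is multiplied on the right by a small rotation about $e_3$. Hence $Ue_3=\sigma e_3$ with a constant $\sigma=\pm1$. It follows that $Q^\top A$ has an open set of unit eigenvectors $Re_3$. Therefore $A=s(p)Q(p)$ for a nonzero scalar $s(p)$.

Let $r_i=\|d_i\|$ and $r_i'=\|d_i'\|$, regarded as functions of $p$. By (10),

$$
\nabla r_i'=-s\,Q^\top d_i'/r_i'=\pm s\,\nabla r_i,
$$

with a constant sign. Taking the curl gives $\nabla s\times d_i=0$ for each $i$, so $s$ is constant.

A smooth map with an orthogonal Jacobian on a connected open set is affine. Thus $Q$ is constant and $P=sQp+c$. The constant vector $x_i'-sQx_i-c=d_i'-sQd_i$ is parallel to $Q(x_i-p)$ for an open set of $p$, so it vanishes. We obtain

$$
x_i'=sQx_i+c,\qquad \xi_i'=s\,U(p)\,\xi_i . \tag{11}
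$$

**Step 4: The camera mounting.** Shrink $\mathcal O$ so that neither $\xi_1$ nor $\xi_2$ is parallel to $e_3$. For $i\in\{1,2\}$, rotate the whole pose about the landmark $x_i$:

$$
(p,R)\mapsto\big(x_i+E(p-x_i),\,ER\big),\qquad E\in\mathrm{SO}(3)\text{ near }I.
$$

The vector $\xi_i$ is unchanged. So $\xi_i'$ stays on a fixed ray and, by (11), on a fixed sphere. As in Step 2, it is constant.

The rotation $U(p)$ then has fixed values on the independent vectors $e_3$ and $\xi_i$, and so is constant along these motions. They move $p$ in every direction of $d_i^\perp$. Since $d_1^\perp+d_2^\perp=\mathbb R^3$, the matrix $U$ is constant.

The map $\xi\mapsto sU\xi$ sends segments of rays from $l$, near $\xi_1$, into rays from $l'$. Two distinct lines through $l$ are thus sent to two distinct lines containing both $sUl$ and $l'$. Hence $l'=sUl$, and

$$
\beta_i'=\operatorname{sign}(s)\,U\beta_i .
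$$

The map $\beta_i\mapsto\beta_i'$ is $L_{\kappa'}^{-1}\circ L_\kappa$, which preserves the orientation of the sphere. Since $-U$ reverses it, $s>0$. This also proves the first identity in (4).

**Step 5: Gravity fixes the scale and the vertical.** We now have $\Phi(p,R)=(sQp+c,QRU^\top)$. With $\nu=R^\top v$, the force balance (1) for the image jet reads

$$
sU\big(ue_3+D_\kappa(\nu)\big)+g\,UR^\top\big(Q^\top e_3-se_3\big)=u'e_3+D_{\kappa'}(sU\nu). \tag{12}
$$

Vary $R$ over an open set while keeping $\nu$ fixed. By (12), the part of $R^\top(Q^\top e_3-se_3)$ orthogonal to $e_3$ stays constant. This is possible only if $Q^\top e_3=se_3$. Since $s>0$, we get $s=1$ and $Qe_3=e_3$.

The third component of (12) is now $u'=\sigma u$, and positivity gives $\sigma=1$. The lateral components give the second identity in (4). Together with (11), this proves congruence. ∎

### Proof of Proposition 1

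**One competing scene.** For $\theta'\in\Theta$, call $j'\in\mathcal J_{\theta'}$ a *false partner* of $j\in\mathcal J_\theta$ if $H_{\theta'}(j')=H_\theta(j)$ but the pairs are not congruent. Let $\mathcal B(\theta')$ be the set of jets that have a false partner. By (A1) and (S1), these sets form a semialgebraic family over $\Theta$. We claim that each has empty interior.

Suppose that $\mathcal B(\theta')$ contains a nonempty open set $\mathcal O$. By Lemma 1, we may shrink $\mathcal O$ so that $h_\theta$ is a diffeomorphism on its poses. The critical values of $h_{\theta'}$ form a semialgebraic set of measure zero by Sard's theorem, and hence a nowhere dense set. We may therefore also assume that the pixels of $\mathcal O$ avoid them. This deals with degenerate competitors as well, such as those with collinear landmarks.

Cover the regular points of $h_{\theta'}$ by countably many semialgebraic open sets $W_k$ on which it is a diffeomorphism. Let $\mathcal O_k$ consist of the jets in $\mathcal O$ that have a false partner with pose in $W_k$. Taking $\mathcal O$ semialgebraic, these sets are semialgebraic and cover $\mathcal O$. By (S2), one of them has nonempty interior.

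On that interior, the chain rule shows that the only partner with pose in $W_k$ is the image under

$$
\Phi=(h_{\theta'}|_{W_k})^{-1}\circ h_\theta .
$$

By Lemma 3, one of these images is congruent to its source. This is a contradiction, so $\dim\mathcal B(\theta')\le15$.

**All competing scenes.** We count dimensions, in the manner of Sontag [14]. We have $\dim\Theta=N-1$. By (S3), the set

$$
\{(\theta',j_1,\dots,j_N):\ j_n\in\mathcal B(\theta')\text{ for all }n\}
$$

has dimension at most $(N-1)+15N<16N$. Let $\mathcal Z$ be the closure in $\mathcal J_\theta^N$ of its projection. By (S1) and (S2), $\mathcal Z$ is semialgebraic, nowhere dense and of measure zero. This proves (a).

**From jets to flights.** Openness in (b) follows because $\mathcal Z$ is closed. For density, we use a local form of differential flatness (compare [15]). Write $R_w=R\exp(S(w))$, and call an instant *regular* if the map

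$$
(w_1,w_2,u)\mapsto R_w\big(ue_3+D_\kappa(R_w^\top v)\big) \tag{13}
$$

has an invertible Jacobian at $w=0$ and the current $u$.

In the body frame, the derivative of (13) in $u$ is $e_3$. The lateral part of its derivative in a direction $w\perp e_3$ is

$$
u\,w\times e_3-dD_\kappa(\nu)(w\times\nu),\qquad \nu=R^\top v .
$$

The determinant is therefore a monic quadratic polynomial in $u$. For fixed $(R,v)$, at most two values of $u$ fail to be regular.

Let $t_1,\dots,t_N$ be the given instants. We can make $t_n$ regular by adding a small constant to $u(\cdot)$, keeping $R(\cdot)$, and solving the translational equation with the same $(p,v)$ at $t_n$. This is an arbitrarily small change in $\mathcal F$. Regularity is an open condition, so repeating the step makes all $t_n$ regular.

Now let $j_n^\circ$ be any jets close to those of this flight at the $t_n$. Shift $u(\cdot)$ and $\alpha(\cdot)$ by constants, and solve (1) from the state in $j_n^\circ$. This gives a flight $(p^\circ,R\exp(S(w^\circ)))$ that is $C^\infty$-close to the given one and has jet $j_n^\circ$ at $t_n$.

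Fix a smooth cutoff $\chi$ that equals one near $t_n$ and is supported in a short interval of regular instants. Put

$$
\hat p=p+\chi\,(p^\circ-p),\qquad \hat w_3=\chi\,w_3^\circ .
$$

By the implicit function theorem applied to (13), the force balance for $\hat p$ has a unique smooth solution $(\hat w_1,\hat w_2,\hat u)$ near $(0,0,u)$ on that interval. By uniqueness, the resulting flight equals the shifted flight near $t_n$, and it joins the original flight smoothly outside the support of $\chi$.

Using disjoint supports, we realize every nearby $N$-tuple of jets by a flight, and these flights tend to the given one as the jets do. Since $\mathcal Z$ is nowhere dense, (b) follows.

**Every time window.** Intersect the open dense sets in (b) over all $N$-tuples of distinct rational instants. Take a flight in this residual set, and a competitor with the same tracks on $I$. By (a), their jets are congruent at all but at most $N-1$ rational instants of $I$. These instants are dense in $I$.

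The pair $(Q,c)$ in (3) is the same at all of them, because a rigid motion is determined by its values at three non-collinear points. By continuity, $p'=Qp+c$ on $I$. Finally, $U(t)=R'(t)^\top QR(t)$ is continuously differentiable, with

$$
\dot U=US(\omega)-S(\omega')U .
$$

This vanishes at every congruent instant, since $\omega'=U\omega$ there. Hence $U$ is constant on $I$. The remaining claims in (c) follow from (3) and (4) at any one congruent instant. ∎
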